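# Deconditioning by Level Sets: Minimax Rates for Task Transformed Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Deconditional kernel mean embeddings recover a latent function $f$ from samples of $(X,Y)$ and separate samples of $(Y,Z)$. Their Bayesian formulation posits that $Z=f(X)$, yet the estimator uses only conditional means. We show that this can cost exponentially many samples. For scalar $X$ with a Gaussian likelihood, deconditional embeddings converge at best at a power of $1/\log N$, even with oracle tuning over polynomially many hyperparameter settings. We construct a *level set estimator* that converges polynomially whenever $f$ has $K$ monotone pieces, and we prove that its exponent is optimal. For Hölder smoothness $s\ge1$ and a weighted uniform loss, the exponent is $\min\{\frac12,\frac{s}{2K}\}$ for odd $K$ and $\min\{\frac12,\frac{s}{2K-1}\}$ for even $K$. It is the same for every smooth nondegenerate likelihood, however ill-posed. In particular, almost every path of a smooth Gaussian process can be recovered at the parametric rate.

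## 1. Introduction

When the input $X$ of a function $f$ cannot be measured together with its output $Z$, a mediating variable $Y$ may still connect the two. Hsu and Ramos (2019) call this problem task transformed regression (TTR). Their deconditional mean embedding (DME) solves the equation $\mathbb E[f(X)\mid Y]=\mathbb E[Z\mid Y]$, which is severely ill-posed for likelihoods such as the Gaussian. Their task transformed Gaussian process (TTGP) gives $f$ the noiseless likelihood $z=f(x)$, and treats the scatter of $z$ about its conditional mean as Gaussian noise. If $Z=f(X)$, however, that scatter carries information about $f$. We determine how much.

Our first contribution is a logarithmic lower bound for DMEs and TTGP predictive means that survives data-dependent tuning.

Our second and main contribution is the minimax exponent of the problem, for every smoothness $s\ge1$, every number of monotone pieces and every $L^q$ loss. Each level set of $f$ is described by finitely many crossing points. These are hard to locate only when they cluster, and a smooth function is nearly flat where its crossings cluster. A polynomial inequality shows that the two effects cancel exactly once $f$ is smooth enough.

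We also mark where the improvement ends. Polynomial rates persist under ordinary smooth target noise. They are impossible under Gaussian target noise or with two-dimensional inputs. The appendices contain the proofs.

## 2. Task Transformed Regression

**Definition 2.1 (Exact TTR Problem Statement).** Let $Y\sim\mathbb P_Y$ take values in a measurable space, let $X\in[0,1]$ have conditional density $p(x|y)$, and let $Z=f(X)$. Estimate $f$ from an iid *transformation* sample $\{x_i,y_i\}_{i=1}^n$ and an independent iid *task* sample $\{\tilde y_j,\tilde z_j\}_{j=1}^m$.

We write $N=\min(n,m)\ge3$, and $\tilde x_j$ for the unobserved task inputs. Both samples share $\mathbb P_Y$, as in the TTR experiment of Hsu and Ramos.

**Definition 2.2 (Regular Likelihoods).** Let $F(x|y)=\int_0^xp(t|y)\,dt$. The likelihood $p$ is *regular* if:

1. $0<p_-\le p\le p_+$, and each derivative $\partial_x^jp$ exists and is bounded;
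2. the functions $y\mapsto\partial_x^jF(x|y)$, indexed by $x\in[0,1]$ and $j\ge0$ with $(x,j)\ne(0,0)$, are linearly independent in $L^2(\mathbb P_Y)$.

No bound on singular values is assumed. Our main example is the *Gaussian likelihood*
$$p(x|y)\propto\exp\{-(x-r(y))^2/2\sigma^2\},\qquad x\in[0,1],$$
where $r$ is bounded and the law of $r(Y)$ has infinite support. This is the simulator of Hsu and Ramos, truncated to $[0,1]$.

**Lemma 2.1.** *Gaussian likelihoods are regular.*

**Definition 2.3 (Function Class and Loss).** Write $s=l+\alpha\ge1$ with $l$ an integer and $\alpha\in(0,1]$. A function has *Hölder norm* at most $R$ if its derivatives of orders $0,\dots,l$, and the $\alpha$-Hölder seminorm of the last, are bounded by $R$. The class $\mathcal F(s,K,R)$ consists of such functions for which $[0,1]$ splits into at most $K$ intervals of monotonicity. For $1\le q\le\infty$, the loss is
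$$\|\bar f-f\|_q:=\|\omega(\bar f-f)\|_{L^q[0,1]},\qquad\omega(x)=\sqrt{x(1-x)}.$$

The weight matters only near the endpoints. All our lower bounds use perturbations in the interior.

We fix a measurable kernel $\ell$ with $\ell(y,y)\le1$ and separable reproducing kernel Hilbert space, whose norm is $\|\cdot\|$. We assume that, for bounded $u$, $\mathbb E[u(Y)\ell(Y,\cdot)]=0$ implies $u(Y)=0$ almost surely. A Gaussian kernel on $\mathbb R^d$ qualifies. Constants may depend on $p,\mathbb P_Y,\ell,s,K,R,q$ and any noise law, but not on sample sizes. Lebesgue measure is written $|A|$.

## 3. Limits of Deconditional Mean Embeddings

**Definition 3.1 (Affine Estimators).** An estimator is *affine* if $\bar f=w_0+\sum_j\tilde z_jw_j$, where the functions $w_j\in L^1[0,1]$ depend on the data only through $\{x_i,y_i\}$ and $\{\tilde y_j\}$.

For fixed kernels and hyperparameters, the DME estimator, the TTGP predictive mean, and the cascade and impute baselines are all affine. Marginal likelihood tuning uses the targets, so we let an oracle choose among many affine estimators.

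**Theorem 3.1.** *Let $p$ be a Gaussian likelihood. There is $c>0$ such that, for all $n,m,M$ and all affine estimators $\bar f_1,\dots,\bar f_M$,*
$$\sup_{f\in\mathcal F(s,1,R)}\mathbb E\min_{i\le M}\|\bar f_i-f\|_1\ \ge\ c\,\{\log(Mm)\}^{-s-1}.$$

The bound extends to every $K$ and $q$. In particular, no tuning rule whose output has polylogarithmically many bits gives a polynomial rate.

## 4. Level Set Embeddings

For $A\subseteq[0,1]$, define $\mu(A)=\mathbb E[1_A(X)\ell(Y,\cdot)]$ and its empirical versions
$$\hat\mu(A)=\frac1n\sum_i1_A(x_i)\ell(y_i,\cdot),\qquad\tilde\mu(A)=\frac1m\sum_j1_A(\tilde x_j)\ell(\tilde y_j,\cdot).$$
The embedding $\tilde\mu(\{f>z\})$ is observable, since its weights are $1\{\tilde z_j>z\}$. We match it against candidate sets encoded by polynomials.

**Definition 4.1 (Crossing Polynomials).** Let $\mathcal P_K$ consist of the polynomials $\pm\prod_{i=1}^k(x-t_i)$ with $0\le k\le K$ and $t_i\in[0,1]$, repetitions allowed. Put $A_P=\{x\in[0,1]:P(x)>0\}$. A *crossing* of level $z$ is a point of $(0,1)$ where $1\{f>z\}$ has unequal one-sided limits. The *crossing polynomial* $P_z\in\mathcal P_K$ has a simple root at each crossing and no others. Its sign is chosen so that $A_{P_z}=\{f>z\}$ up to finitely many points.

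The indicator $1\{f>z\}$ has variation at most one on each closed monotone piece, so there are indeed at most $K$ crossings. Our central inequality says that sets with close embeddings can disagree only where the product of their polynomials is small.

**Theorem 4.1 (Sign Stability).** *Let $p$ be regular. For $P,Q\in\mathcal P_K$, put $D=\|\mu(A_P)-\mu(A_Q)\|$. Then $\big||A_P|-|A_Q|\big|\le CD$, and*
$$\omega(x)^2P(x)Q(x)\ge-CD^2\qquad\text{for all }x\in[0,1].$$

No separation between the roots is required.

Given $(x,z)$, let $d_1\le d_2\le\cdots$ be the distances from $x$ to the crossings of level $z$, continued by ones. For $a=j+\beta$, with $j\ge0$ an integer and $\beta\in(0,1]$, put
$$\pi_a(x,z)=d_1\cdots d_j\,d_{j+1}^{\beta}.$$
Thus $\pi_K=|P_z(x)|$. Since the $d_i$ are nondecreasing and at most one,
$$\pi_s\le\pi_a^{\min(1,s/a)}.\tag{4.1}$$

**Lemma 4.2 (Flatness).** *For $f\in\mathcal F(s,K,R)$ and $|z|\le R$, we have $|f(x)-z|\le C\pi_s(x,z)$.*

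Theorem 4.1 suggests comparing $|Q(x)|$ with the *square* of the discrepancy.

**Definition 4.2 (Level Set Estimator).** Let $\mathcal G_K\subset\mathcal P_K$ consist of the polynomials whose roots are multiples of $1/N$. The *plain* estimator uses
$$\bar D_z(Q)=\|\hat\mu(A_Q)-\tilde\mu(\{f>z\})\|,\qquad\tau_z=N^{-1/2},$$
and, breaking ties in a fixed order, sets
$$\bar Q_{x,z}=\operatorname*{argmax}_{Q\in\mathcal G_K}\frac{|Q(x)|}{(\bar D_z(Q)+\tau_z)^2},\qquad\bar f(x)=-R+\int_{-R}^R1\{\bar Q_{x,z}(x)>0\}\,dz.$$

The *localized* estimator makes two changes. If more than half of the targets exceed $z$, both sets in $\bar D_z$ are replaced by their complements. Also, $\tau_z=\sqrt{\tilde w_zL}+L$, where $L=(\log N)/N$ and $\tilde w_z\le\frac12$ is the fraction of targets on the side used.

Neither version needs to know $s$ or $p$. There are $O(N^K)$ candidates and at most $m+1$ distinct thresholdings of the targets, so evaluation takes polynomial time for fixed $K$.

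## 5. Minimax Rates

To account for the unknown likelihood, we let the data come from any conditional density in
$$\mathcal U_n(p)=\Big\{p':\ \mathbb E\int_0^1\frac{(p'(x|Y)-p(x|Y))^2}{p(x|Y)}\,dx\le\frac1n\Big\}.$$

**Theorem 5.1.** *Let $p$ be regular, $s\ge1$, $K\ge1$ and $1\le q\le\infty$. Define*
$$K^\star=\begin{cases}K,&K\text{ odd},\\K-\frac12,&K\text{ even},\end{cases}\qquad\gamma=\min\Big\{\frac12,\ \frac{s+1/q}{2K^\star}\Big\}.$$
*Then*
$$cN^{-\gamma}\ \le\ \inf_{\bar f}\ \sup_{p'\in\mathcal U_n(p)}\ \sup_{f\in\mathcal F(s,K,R)}\mathbb E\|\bar f-f\|_q\ \le\ CN^{-\gamma}(\log N)^{\upsilon},$$
*where $\upsilon=\gamma\,1\{K\text{ even}\}+q^{-1}1\{s+1/q=K^\star\}$.*

*The upper bound is attained by the plain estimator for odd $K$ and by the localized estimator for even $K$. When $m\le n$, the lower bound holds even if the likelihood is known to equal $p$.*

For $q=\infty$, the exponent $\gamma$ takes the following values.

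| | $K=1$ | $K=2$ | $K=3$ | $K=4$ | $K=5$ |
|---|---|---|---|---|---|
| $s=1$ | 1/2 | 1/3 | 1/6 | 1/7 | 1/10 |
| $s=2$ | 1/2 | 1/2 | 1/3 | 2/7 | 1/5 |
| $s\ge K$ | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |

The likelihood affects only the constants. The dependence on parity comes from the hardest functions, which place all $K$ crossings in a short interval. For even $K$, one side of the level set then has small probability, so its embedding is estimated with small variance. For odd $K$, both sides can have probability bounded away from zero.

## 6. Related Work

Chau et al. (2021) give convergence rates for deconditional mean operators. The same mean equation underlies kernel instrumental regression (Singh et al., 2019), with recent rates due to Meunier et al. (2024) and Baquet and Van Bever (2026). In severely ill-posed problems, logarithmic rates are optimal under the mean restriction (Chen and Reiss, 2011). They also govern Berkson regression with normal errors (Meister, 2010). Those lower bounds use target laws that need not be the law of $f(X)$. Theorem 3.1 holds inside the exact model, and Theorem 5.1 shows that the barrier there belongs to the estimators.

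The closest distributional methods come from unlinked regression. Carpentier and Schlüter (2016) combine quantile matching with deconvolution. Rigollet and Weed (2019) obtain logarithmic minimax rates, and Durot and Mukherjee (2024) obtain the rate $N^{-1/2}$ when the noise vanishes. These works assume a monotone link. The case $K=1$ of Theorem 5.1 is therefore essentially known, and the new content is $K\ge2$.

Several tools are borrowed. The exponential transform behind Theorem 4.1 is classical in Markov's moment problem; see Gosse and Runborg (2008) for exact reconstruction. Moment comparison and clustered, moment-matched alternatives are familiar from finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020) and super-resolution (Batenkov et al., 2021). Those problems concern a single configuration of points. Here a continuum of nested configurations must form a smooth function, and this determines the exponent. Theorem 7.3 uses standard moment matching, in the spirit of manifold deconvolution (Genovese et al., 2012).

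## 7. Applications and Limitations

### 7.1 Gaussian Process Paths

For a fixed function, two derivatives suffice and $K$ can be learned. Let $\bar K$ be the least $K\in\{0,\dots,N\}$ with
$$\sup_z\min_{Q\in\mathcal G_K}\bar D_z(Q)\le N^{-1/4},$$
or $N$ if there is none. Let $\bar R=1+\max_j|\tilde z_j|$.

**Theorem 7.1.** *Let $p$ be regular, and let $f\in C^2[0,1]$ have finitely many monotone pieces. The plain estimator with parameters $\bar K,\bar R$ satisfies $\|\bar f-f\|_\infty=O_P(N^{-1/2})$. This applies to almost every path of a stationary Gaussian process with $C^2$ paths and $\operatorname{Var}f'(0)>0$.*

Examples are the Gaussian kernel and the Matérn kernels with $\nu>2$. The implied constant depends on the path.

### 7.2 Noisy Targets and Multivariate Inputs

**Theorem 7.2.** *Let $p$ be regular and $Z=f(X)+\xi$. Suppose $\xi$ is independent of $(X,Y)$ and has a known characteristic function with $|\chi(t)|\ge c(1+|t|)^{-\beta}$, where $\beta>0$. Then some estimator satisfies*
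$$\sup_{f\in\mathcal F(s,K,R)}\mathbb E\|\bar f-f\|_\infty\le CN^{-\min(1,s/K)/(4\beta+4)}.$$

This covers Laplace noise. We do not claim that this exponent is sharp.

**Theorem 7.3.** *In each of the following settings, every estimator has worst-case risk at least $c(\log m)^{-2s-2}$, even if $p$ is known.*

1. *The likelihood is Gaussian, $Z=f(X)+\xi$ with independent nondegenerate Gaussian $\xi$, the class is $\mathcal F(s,1,R)$, and the loss is $\|\cdot\|_1$.*
2. *The likelihood is $p(x|y)\propto\exp\{-|x-r(y)|^2/2\sigma^2\}$ on $[0,1]^2$ with $r$ bounded, and $Z=f(X)$. The class consists of coordinatewise nondecreasing functions of Hölder norm at most $R$, and the loss is $L^1$.*

The experiment of Hsu and Ramos adds Gaussian target noise, so its truncated version falls under part 1.

## 8. Conclusion

Under the noiseless relation posited by the TTGP, the minimax exponent of scalar task transformed regression is set by the smoothness of $f$ and its number of monotone pieces. Level sets attain this exponent, while deconditional means remain logarithmic under a Gaussian likelihood. We leave open the logarithmic factors in Theorem 5.1, sharp rates under ordinary smooth noise, and unknown shifts in the law of $Y$ between the samples.

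## A. Supporting Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** Condition 1 is immediate. Write $p(x|y)=a(y)b(x)e^{\theta(y)x}$, with $\theta=r/\sigma^2$, $b(x)=e^{-x^2/2\sigma^2}$ and $a>0$. A nontrivial combination in condition 2 equals $a(y)\langle b\Lambda,e^{\theta(y)\,\cdot}\rangle$. Here $\Lambda$ is a nonzero compactly supported distribution, formed from indicators $1_{[0,x]}$, point masses and their derivatives. The Laplace transform of $b\Lambda$ is entire and not identically zero. It therefore cannot vanish on the bounded infinite support of $\theta(Y)$. ∎

**Proof of Theorem 3.1.** We use Theorem 1.1 of Rudelson and Vershynin (2015): if a random vector has independent coordinates with densities at most $B$, then its orthogonal projection on any $J$-dimensional subspace has density at most $(CB)^J$, for an absolute constant $C$.

*Prior.* Put $J=\lceil C_0\log(Mm)\rceil$ with $C_0$ large. Let $\varphi_1,\dots,\varphi_{3J}$ be rescaled translates of one smooth bump, with values in $[0,1]$ and disjoint supports of length $1/(6J)$ in $[\frac14,\frac34]$. Set
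$$f_\theta(x)=\lambda x+a\sum_i\theta_i\varphi_i(x),\qquad a=\lambda'J^{-s}.$$
Choose $\lambda$ small, and then $\lambda'$ sufficiently small. For $|\theta|\le1$, we have $f_\theta\in\mathcal F(s,1,R)$ and $f_\theta'\ge\lambda/2$.

Choose a $2J$-dimensional subspace $\mathcal E\subset\mathbb R^{3J}$ on which $\sum_i\theta_i\varphi_i$ is orthogonal to polynomials of degree below $J$. Draw $\theta$ uniformly from its unit ball, and condition throughout on $\{x_i,y_i\}$ and $\{\tilde y_j\}$. Then
$$\tilde z_j=\lambda\tilde x_j+a\zeta_j,\qquad\zeta_j=\sum_i\theta_i\varphi_i(\tilde x_j)\in[-1,1].$$
The functions $p(\cdot|y)$ are entire and uniformly bounded on the complex disc of radius 3. Their Taylor polynomials of degree $J-1$ thus have error at most $C3^{-J}$ on $[0,1]$. Hence $|\mathbb E[\zeta_j\mid\theta]|\le C3^{-J}\le m^{-1/2}$.

*Reduction.* Fix an affine $\bar f$. Let $\bar\theta$ be the projection on $\mathcal E$ of the vector with entries $\langle\bar f-f_0,\varphi_i\rangle/(a\langle\varphi_i,\varphi_i\rangle)$, using $L^2$ pairings. Then
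$$\bar\theta=b+W\tilde{\mathbf z}/a,\qquad|\bar\theta-\theta|\le CJ\|\bar f-f_\theta\|_1/a,$$
for a fixed vector $b$ and a fixed linear map $W:\mathbb R^m\to\mathcal E$. With $\delta=1/48$, we claim that $\mathbb P(|\bar\theta-\theta|\le\delta)\le2e^{-J}$.

*Case 1: $W$ has at least $J$ singular values of size at least $\delta/\sqrt J$.* Given $\theta$, the event confines a $J$-dimensional projection of $\tilde{\mathbf z}$ to a ball of radius $a\sqrt J$. This ball has volume at most $(\sqrt{2\pi e}\,a)^J$. The $\tilde z_j$ are independent with densities at most $2p_+/\lambda$. The probability is therefore at most $(C\lambda'/\lambda)^J\le e^{-J}$.

*Case 2: otherwise.* There is an orthogonal projection $\Pi$ on a $J$-dimensional subspace of $\mathcal E$ with $\|\Pi W\|_{\rm op}\le\delta/\sqrt J$. Apply Hoeffding's inequality, given $\theta$, on a $\frac12$-net of the unit sphere in the row space of $\Pi W$. The projection of $\zeta-\mathbb E[\zeta\mid\theta]$ on that space has norm at most $6\sqrt J$, except with probability $5^Je^{-9J/2}\le e^{-J}$. Outside this exceptional event, $|\Pi W\zeta|\le7\delta$.

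If also $|\bar\theta-\theta|\le\delta$, then $\Pi\theta$ lies within $8\delta$ of $\Pi(b+\lambda W\tilde{\mathbf x}/a)$, a point independent of $\theta$. Let $V_J$ be the volume of the unit ball in $\mathbb R^J$. We have $V_{2J}\ge2^{-J}V_J^2$, so this has probability at most
$$(8\delta)^JV_J^2/V_{2J}\le(16\delta)^J\le e^{-J}.$$

This proves the claim. Since $2Me^{-J}\le\frac12$, all $M$ estimators have error at least $a\delta/(CJ)$ with probability at least $\frac12$. The supremum over $f$ dominates the prior average. ∎

## B. Supporting Proofs for Section 4

**Proof of Theorem 4.1.** Let $u=1_{A_P}-1_{A_Q}$ and $m_j=\int_0^1t^ju(t)\,dt$.

*Step 1: $|m_j|\le CD$ for $0\le j\le K$.* Put $M=2K+1$. Choose $0=t_0<\dots<t_M=1$ containing all jumps of $u$. The functional $H\mapsto\int uH'$ depends only on the values $H(t_i)$ and annihilates constants. Newton interpolation therefore gives scalars $b_j$ with
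$$\int_0^1uH'=\sum_{j=1}^Mb_j\,H[t_0,\dots,t_j]\tag{B.1}$$
for every smooth scalar or Hilbert-valued $H$. Brackets denote divided differences. For the smooth curve $\Gamma(t)=\mathbb E[F(t|Y)\ell(Y,\cdot)]$, the left side is $\mu(A_P)-\mu(A_Q)$.

Divided differences extend continuously to all $(t_0,\dots,t_M)\in[0,1]^{M+1}$. At every such point, the vectors $\Gamma[t_0,\dots,t_j]$, $1\le j\le M$, are linearly independent. To see this, suppose a combination of these divided differences annihilates $\Gamma$. By the assumption on $\ell$, it annihilates $F(\cdot|y)$ for almost every $y$. By regularity it is a multiple of evaluation at $0$. It annihilates constants, so it is the zero functional. Applying it to the Newton polynomials $\prod_{i<j}(t-t_i)$ shows that each coefficient is zero.

Compactness now gives $\sum_j|b_j|\le CD$, uniformly in the nodes. Taking $H(t)=t^{j+1}/(j+1)$ in (B.1) completes the step. The case $j=0$ is the first assertion of the theorem.

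*Step 2: two nearby polynomials.* Extend $u$ by zero, and let $\iota(t)=u(t+)-u(t-)$. Define
$$U(\zeta)=\prod_{\iota(t)>0}(\zeta-t)^{\iota(t)},\qquad V(\zeta)=\prod_{\iota(t)<0}(\zeta-t)^{-\iota(t)}.$$
The jumps sum to zero, and their absolute values sum to at most $2K+2$. So $U$ and $V$ are monic of a common degree $k\le K+1$. For $\zeta>1$,
$$\frac{U(\zeta)}{V(\zeta)}=\exp\int_0^1\frac{u(t)}{\zeta-t}\,dt=\exp\sum_{j\ge0}m_j\zeta^{-j-1}=1+\sum_{i\ge1}e_i\zeta^{-i}.$$
Each $e_i$ is a fixed polynomial in $m_0,\dots,m_{i-1}$ with no constant term. Since $|m_j|\le1$, Step 1 gives $|e_i|\le CD$ for $i\le K+1$.

Now $U-V=V\sum_ie_i\zeta^{-i}$ is a polynomial, so its coefficients involve only $e_1,\dots,e_k$. The coefficients of $V$ are bounded. Hence $|U-V|\le CD$ on $[0,1]$.

*Step 3: signs.* We may assume $0<x<1$ and $P(x)Q(x)<0$. Then $\sum_{t>x}\iota(t)=-u(x)$ is odd, so $U(x)V(x)<0$.

At an interior point $t$, $|\iota(t)|$ is at most the multiplicity of $t$ as a root of $PQ$. At $0$ and $1$ it is at most one. Every factor $|x-t|$ is at most one, so
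$$\omega(x)^2|P(x)Q(x)|\le-U(x)V(x)\le\tfrac14\big(U(x)-V(x)\big)^2\le CD^2.\qquad∎$$

**Proof of Lemma 4.2.** Let $g=f-z$. It vanishes at the crossings $t_1,\dots,t_k$, which we order by distance from $x$. We may assume that $x$ is not a crossing.

If $k\le l$, then $g(x)=g[t_1,\dots,t_k,x]\prod_{i\le k}(x-t_i)$, so $|g(x)|\le2R\pi_s$.

If $k>l$, then $g(x)=g^{(l)}(\xi)\prod_{i\le l}(x-t_i)/l!$ for some $\xi$ within $d_{l+1}$ of $x$. By Rolle's theorem, $g^{(l)}$ also has a zero within $d_{l+1}$ of $x$. Thus $|g^{(l)}(\xi)|\le R(2d_{l+1})^\alpha$. ∎

## C. Supporting Proofs for Section 5

Call $(x,z)$ *wrong* if $f(x)\ne z$ and $1\{\bar Q_{x,z}(x)>0\}\ne1\{f(x)>z\}$. The error $|\bar f(x)-f(x)|$ is at most the measure of the wrong levels in $[-R,R]$. Throughout, $\mu$ is defined by the reference likelihood $p$.

**Lemma C.1.** *Fix $z$, and obtain $P\in\mathcal G_K$ by rounding the roots of $P_z$. Suppose that $\eta\ge\tau_z\ge1/N$ and*
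$$\bar D_z(P)\le\eta,\qquad\|\mu(A_Q)-\mu(A_P)\|\le2\bar D_z(Q)+\eta\quad\text{for all }Q\in\mathcal G_K.\tag{C.1}$$
*Then every wrong $(x,z)$ satisfies $\omega(x)|P_z(x)|\le C\eta^2/\tau_z$.*

**Proof.** We have $|P-P_z|\le K/N$ on $[0,1]$. If $|P_z(x)|\le2K/N$, the claim holds. Otherwise $P(x)$ has the sign of $f(x)-z$, and $|P_z(x)|\le2|P(x)|$.

Let $Q=\bar Q_{x,z}$ and $a=\bar D_z(Q)+\tau_z$. Maximality gives
$$|P(x)|/(2\eta)^2\le|Q(x)|/a^2.$$
In particular $Q(x)\neq0$, so wrongness gives $P(x)Q(x)<0$. By (C.1), $\|\mu(A_Q)-\mu(A_P)\|\le3a\eta/\tau_z$. Theorem 4.1 now yields
$$\omega(x)^2P(x)^2\le\frac{4\eta^2}{a^2}\,\omega(x)^2|P(x)Q(x)|\le C\frac{\eta^4}{\tau_z^2}.\qquad∎$$

**Lemma C.2.** *Let $W\ge1$ and $N^{-1/2}\le\epsilon\le1$. Suppose every wrong $(x,z)$ with $|z|\le R$ satisfies $\omega(x)\pi_{K^\star}(x,z)\le W\epsilon$. Then $\|\bar f-f\|_q\le CW\epsilon^{2\gamma}$, with an extra factor $(\log N)^{1/q}$ if $s+1/q=K^\star$.*

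**Proof.** If $s\ge K^\star$, this follows from Lemma 4.2 and (4.1).

Otherwise, let $h=\epsilon^{1/K^\star}$, and let $e(x)$ be the distance from $x$ to the nearest endpoint of a monotone piece. The interior of a piece contains at most one crossing, so $d_2\ge e(x)$. As $s\ge1$, it follows that $\pi_{K^\star}\ge\pi_s\,e(x)^{K^\star-s}$. Together with (4.1) and Lemma 4.2, this gives
$$\omega(x)|\bar f(x)-f(x)|\le CW\min\{h^s,\ h^{K^\star}e(x)^{s-K^\star}\}.$$
This settles $q=\infty$. For finite $q$, the $q$th power of the minimum has integral at most
$$C\Big(h^{sq+1}+h^{K^\star q}\int_h^1t^{(s-K^\star)q}\,dt\Big).$$
Evaluating the integral proves the claim. ∎

**Proof of Theorem 5.1, Part 1: upper bound for odd $K$.** Let $\mathcal A$ be the family of unions of at most $K+1$ intervals. It contains every $A_Q$, every $\{f>z\}$, and their complements. Let $\mu'$ be the embedding under the actual likelihood $p'\in\mathcal U_n(p)$. Cauchy–Schwarz gives
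$$\|\mu'(A)-\mu(A)\|\le\mathbb E\int_A|p'-p|\le\sqrt{p_+|A|/n}.\tag{C.2}$$

For half-lines $I$, we have $\mathbb E\sup_I\|\hat\mu(I)-\mu'(I)\|^2\le16/n$. Indeed, symmetrization costs a factor 4. After conditioning on the data and sorting the inputs, the symmetrized process consists of Rademacher partial sums, and Doob's $L^2$ inequality bounds it by $4/n$. The same argument applies to $\tilde\mu$.

Each indicator from $\mathcal A$ is a signed sum of at most $2K+2$ half-line indicators. Consequently,
$$\Delta:=\sup_{A\in\mathcal A}\|\hat\mu(A)-\mu(A)\|+\sup_{A\in\mathcal A}\|\tilde\mu(A)-\mu(A)\|+\frac{p_+K}N\quad\text{satisfies}\quad\mathbb E\Delta^2\le\frac CN.\tag{C.3}$$
This holds for either parity of $K$.

Rounding changes $A_{P_z}$ on a set of measure at most $K/N$. So $\bar D_z(Q)$ is within $\Delta$ of $\|\mu(A_Q)-\mu(A_P)\|$, and (C.1) holds at all levels with $\eta=\Delta+N^{-1/2}$. Apply Lemmas C.1 and C.2 with $\epsilon=N^{-1/2}$ and $W=CN\eta^2$. Since $\mathbb EW\le C$, the bound follows. ∎

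**Part 2: upper bound for even $K$.** We use Bernstein's inequality in Hilbert space (Pinelis, 1994). It states that an average of $n$ iid vectors, with norm at most one and second moment at most $v$, lies within $C(\sqrt{vt/n}+t/n)$ of its mean with probability at least $1-2e^{-t}$.

Apply this with $t=C\log N$ to the polynomially many sets in $\mathcal A$ with grid endpoints. Do so for both samples, and for both $\ell$ and the constant kernel. By (C.2), we may take $v=C(|A|+L)$. In particular, every grid cell has empirical mass at most $CL$, so rounding endpoints costs at most $CL$. Thus, with probability at least $1-1/N$,
$$\|\hat\mu(A)-\mu(A)\|+\|\tilde\mu(A)-\mu(A)\|\le C\big(\sqrt{|A|L}+L\big)\quad\text{for all }A\in\mathcal A,\tag{C.4}$$
and the same holds for the constant kernel. We work on this event. Its complement contributes at most $2R/N$ to the risk.

Since $p_-\le p\le p_+$, the constant-kernel bound shows that the empirical task mass $\tilde{\mathbb P}(A)$ satisfies $\tilde{\mathbb P}(A)+L\asymp|A|+L$. Let $A$ be the side of level $z$ used by the estimator, and let $w=\min(|A|,1-|A|)$. As $A$ has the smaller empirical mass,
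$$\tau_z\asymp\sqrt{|A|L}+L\asymp\sqrt{wL}+L.$$

For $Q\in\mathcal G_K$, put $D=\|\mu(A_Q)-\mu(A_P)\|$. By Theorem 4.1, the side of $Q$ that is compared with $A$ has measure at most $|A|+K/N+CD$. Hence (C.4) gives
$$|\bar D_z(Q)-D|\le C\tau_z+C\sqrt{DL}\le C'\tau_z+D/2.$$
So (C.1) holds with $\eta=C\tau_z$. By Lemma C.1, every wrong $(x,z)$ satisfies
$$\omega(x)\,d_1\cdots d_K\le C(\sqrt{wL}+L).$$

Next, $w\le2d_K$. If there are fewer than $K$ crossings, then $d_K=1$. If there are exactly $K$, then, because $K$ is even, one side of the level set lies between the extreme crossings, up to finitely many points.

If $d_K\ge L$, dividing by $\sqrt{d_K}$ gives $\omega(x)\pi_{K-1/2}\le C\sqrt L$. If $d_K<L$, the same bound follows from $\pi_{K-1/2}\le\sqrt{d_K}$. Apply Lemma C.2 with $\epsilon=\sqrt L$ and $W=C$. ∎

**Part 3: lower bound.** We move all crossings at all levels, preserving $K-1$ moments and changing the next by an amount that does not depend on the level.

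*Crossings.* For $t\in[0,1]$ and $1\le i,j\le K$, put
$$a_i^0(t)=3i+(-1)^{i-1}t,\qquad S_j(a)=\sum_i(-1)^ia_i^j.$$
The Jacobian $\nabla S$ is a rescaled Vandermonde matrix, so it is invertible when the $a_i$ are distinct. Let $a^\theta(t)$ be the flow of $v=(\nabla S)^{-1}\mathbf e_K$ for time $\theta$, started at $a^0(t)$. For $0\le\theta\le\theta_0$ with $\theta_0$ small, the flow is smooth in $(\theta,t)$ and satisfies
$$S(a^\theta(t))=S(a^0(t))+\theta\mathbf e_K,\qquad|a_i^\theta-a_i^0|\le\tfrac14,\qquad(-1)^{i-1}\partial_ta_i^\theta\ge\tfrac12.\tag{C.5}$$
Also $v_1\ne0$, since otherwise the first $K-1$ Vandermonde equations would force $v=0$.

*Functions.* Let $\rho$ be a smooth increasing bijection of $[0,1]$, with $\rho'>0$ in the interior and all derivatives zero at the endpoints. The ranges of the curves $a_i^\theta$ are disjoint. Define $\phi_\theta(a_i^\theta(t))=\rho(t)$ on these ranges, and extend continuously by constants. The functions $\phi_\theta$ are smooth, uniformly in $\theta$, and have $K$ monotone pieces.

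For $h\le h_0=1/(6K+4)$, set
$$f_\theta(x)=\lambda h^s\phi_\theta\big((x-\tfrac14)/h\big).$$
For a small fixed $\lambda$, these functions lie in $\mathcal F(s,K,R)$ and vary only inside $[\frac14,\frac34]$.

On the range of $a_1^\theta$, we have $\partial_\theta\phi_\theta=-\rho'(t)v_1/\partial_ta_1^\theta$. This is nonzero near $\theta=0$, $t=\frac12$. After decreasing $\theta_0$, we obtain
$$\|f_\theta-f_0\|_q\ge c\,\theta h^{s+1/q}.\tag{C.6}$$

*Task laws.* Observing $Z$ is equivalent to observing $T=\rho^{-1}(Z/(\lambda h^s))$. Under $(p,f_\theta)$ and for $t<1$, the probability $\mathbb P(T>t\mid y)$ equals
$$G_\theta(t,y)=1\{K\text{ odd}\}+\sum_i(-1)^iF\big(\tfrac14+ha_i^\theta(t)\,\big|\,y\big).$$
This conditional law has three parts:

- an atom at $0$ of mass at least $p_-/4$;
- a density on $(0,1)$ that is at least $p_-h/2$;
- an atom at $1$ of mass $G_\theta(1,y)$, which is at least $p_-/4$ for odd $K$ and at least $p_-h/2$ for even $K$.

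Taylor's theorem gives
$$F(\tfrac14+hw\mid y)=\sum_{j=0}^K\beta_j(y)h^jw^j+h^{K+1}E_{h,y}(w),$$
where $\beta_j$, $E_{h,y}'$ and $E_{h,y}''$ are uniformly bounded for $0\le w\le3K+2$. By (C.5), the polynomial part contributes exactly $\theta h^K\beta_K(y)$ to $G_\theta-G_0$. This term is constant in $t$. Since $a^\theta-a^0=O(\theta)$ in $C^1$,
$$|G_\theta-G_0|\le C\theta h^K,\qquad|\partial_t(G_\theta-G_0)|\le C\theta h^{K+1}.$$
Let $\Pi_\theta$ be the law of $(Y,Z)$. Summing over the three parts gives
$$\chi^2(\Pi_0\|\Pi_\theta)\le C\theta^2\big(h^{2K}+h^{2K+1}+h^{2K^\star}\big)\le C\theta^2h^{2K^\star}.$$

*Testing.* Choose either $(h,\theta)=(h_0N^{-1/(2K^\star)},c_1)$ or $(h,\theta)=(h_0,c_1N^{-1/2})$. For small $c_1$, both choices give $\chi^2\le1/(4N)$. By (C.6), one of them gives separation at least $cN^{-\gamma}$.

If $m\le n$, compare $(p,f_0)$ with $(p,f_\theta)$. Only the task laws differ.

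If $n<m$, let $\varrho=d\Pi_0/d\Pi_\theta$ and
$$p'(x|y)=p(x|y)\,\varrho(y,f_\theta(x)).$$
The laws $\Pi_0$ and $\Pi_\theta$ are equivalent and share their $Y$-marginal, so $p'$ is a conditional density. Its $\chi^2$ divergence from $p$ equals $\chi^2(\Pi_0\|\Pi_\theta)$, so $p'\in\mathcal U_n(p)$. The pair $(p',f_\theta)$ has task law exactly $\Pi_0$. Compare it with $(p,f_0)$, so that only the transformation laws differ.

In both cases, the Kullback–Leibler divergence between the full experiments is at most $\frac14$. Pinsker's inequality and Le Cam's two-point bound give risk at least $cN^{-\gamma}$. ∎

## D. Supporting Proofs for Section 7

**Proof of Theorem 7.1.** Let $f$ have $K_0$ monotone pieces, the shortest of length $\delta>0$. Put $K_f=\max_z\deg P_z\le K_0$. By (C.3) applied with $K_0$, the value $K_f$ passes the test defining $\bar K$ with probability tending to one.

If $K_f\ge1$, choose $z$ with $\deg P_z=K_f$. By compactness, the distance $\|\mu(A_Q)-\mu(A_{P_z})\|$ attains its infimum over $Q\in\mathcal P_{K_f-1}$. If this infimum were zero, Theorem 4.1 would give $QP_z\ge0$ on $(0,1)$. Then $Q$ would change sign $K_f$ times, which is impossible. So every smaller value fails the test with probability tending to one.

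Therefore, with probability tending to one, $\bar K=K_f$ and $\sup|f|\le\bar R\le\sup|f|+1$. Lemma C.1 needs only $\deg P_z\le K_f$. It gives $\omega(x)|P_z(x)|=O_P(N^{-1/2})$, uniformly over wrong pairs.

An open interval of length $\delta$ contains at most two crossings, so $d_3\ge\delta/2$. Lemma 4.2 with $s=2$ then gives
$$|f(x)-z|\le C_fd_1d_2\le C_f(2/\delta)^{K_0}|P_z(x)|\qquad\text{for }|z|\le\sup|f|+1.$$
This proves the rate.

For Gaussian processes, we use Bulinskaya's lemma (Azaïs and Wschebor, 2009, Chapter 1). It states that a process on a compact interval with $C^1$ paths and uniformly bounded marginal densities almost surely has no zero at which its derivative vanishes. Applied to $f'$, it shows that $f$ almost surely has finitely many critical points. ∎

**Proof of Theorem 7.2.** Put $b=N^{-1/(2\beta+2)}$. Let $\kappa$ be a smooth probability density supported in $[-1,1]$. For $|z|\le R$, let $\psi_z=1_{(z,R+2]}*b^{-1}\kappa(\cdot/b)$, and define
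$$\psi_z^\dagger(v)=\frac1{2\pi}\int e^{itv}\,\frac{\widehat{\psi_z}(t)}{\chi(t)}\,dt,$$
where the wide hat denotes the Fourier transform. Then $\mathbb E\psi_z^\dagger(v+\xi)=\psi_z(v)$. Since $|\widehat{\psi_z}(t)|\le C|\widehat\kappa(bt)|/(1+|t|)$, we also have $|\psi_z^\dagger|\le Cb^{-\beta}$.

Run the plain estimator with $\tau_z=\sqrt b$, replacing $\tilde\mu(\{f>z\})$ by
$$\tilde\nu_z=\frac1m\sum_j\psi_z^\dagger(\tilde z_j)\ell(\tilde y_j,\cdot).$$
For $|v|\le R$, we have $\psi_z(v)=1\{v>z\}$ unless $|v-z|\le b$. Hence
$$\int_{-R}^R\mathbb E\|\tilde\nu_z-\mu(\{f>z\})\|\,dz\le C(b+b^{-\beta}m^{-1/2})\le Cb.$$
The levels where this deviation exceeds $\sqrt b$ have expected measure at most $C\sqrt b$.

At all other levels, (C.1) holds with $\eta=\sqrt b+\Delta$, and $\mathbb E\eta^2\le Cb$. Lemma C.1, Lemma 4.2, (4.1) and Jensen's inequality bound the total risk by $C(\sqrt b+b^{\min(1,s/K)/2})$. ∎

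**Proof of Theorem 7.3.** Take $J=\lceil C_0\log m\rceil$. Place $J^2+1$ disjoint smooth bumps in $[\frac14,\frac34]$, each with width of order $J^{-2}$ and height $\lambda'J^{-2s}$. For a unit vector $\theta$, let $\varphi_\theta$ be the corresponding linear combination. The map
$$\theta\mapsto\Big(\int_0^1t^i\varphi_\theta(t)^j\,dt\Big)_{0\le i,j<J,\ j\text{ odd}}$$
is continuous and odd, and has at most $J^2$ coordinates. By the Borsuk–Ulam theorem it has a zero.

The resulting function $\varphi$ has Hölder norm $O(\lambda')$ and $\int|\varphi|\ge cJ^{-2s-2}$. Polynomials of total degree below $J$ have equal integrals along the graphs of $\varphi$ and $-\varphi$. Suppose $H$ is entire and bounded by $B$ on $\{|t|,|v|\le3\}\subset\mathbb C^2$. Cauchy's estimate for $\zeta\mapsto H(\zeta t,\zeta v)$ then gives
$$\Big|\int_0^1\{H(t,\varphi(t))-H(t,-\varphi(t))\}\,dt\Big|\le3^{1-J}B.\tag{D.1}$$
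Below, $\lambda$ is small and $\lambda'$ is sufficiently smaller, so that $f_\pm$ lie in the stated classes.

*Part 1.* Take $f_\pm(x)=\lambda x\pm\varphi(x)$. Apply (D.1) to $H(t,v)=p(t|y)\,p_\xi(z-\lambda t-v)$, where $p_\xi$ is the Gaussian noise density. The bound $B=B(z)$ is integrable in $z$, uniformly in $y$. The two task laws are therefore within $C3^{-J}$ in total variation.

*Part 2.* Extend $\rho$ from Appendix C by constants. Take
$$f_\pm=\lambda\rho(4U_\pm-\tfrac72),\qquad U_\pm=x_1+x_2\mp\varphi(x_2).$$
Observing $Z$ is equivalent to observing $U_\pm$ clipped to $[\frac78,\frac98]$. For $u$ in this interval, the two conditional distribution functions of $U_\pm$ differ by the integral in (D.1), with
$$H(t,v)=\int_0^{u-t+v}p(x_1,t\mid y)\,dx_1.$$
Here we use that $u-t\pm\varphi(t)\in[0,1]$ wherever $\varphi(t)\ne0$. Both $H$ and $\partial_uH$ are entire and uniformly bounded on the polydisc. So the two atoms and the density each differ by at most $C3^{-J}$. Moreover, $\int|f_+-f_-|=2\lambda\int|\varphi|$.

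In both parts, the transformation laws coincide. For large $C_0$, the full experiments are within $Cm3^{-J}\le\frac12$ in total variation. Le Cam's bound gives risk at least $cJ^{-2s-2}$. ∎
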